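# Tweaking whole random shapelet forests: an approximation scheme via forest-independent candidate lists

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time series tweaking asks for the cheapest change to a series that makes a classifier predict a desired class. The problem was introduced for random shapelet forests, is NP-hard in the worst case, and has been approached with heuristics. We give an approximation scheme for whole random shapelet forests with Euclidean tests, which loses a little in vote share and nothing in cost.

Without seeing the forest, we build a list of candidate series. With high probability over the forest, every series is matched by a candidate that costs no more and whose vote share is smaller by at most $\mu$. A vote for the competing series is counted only if its tests clear their thresholds by a relative margin $\varepsilon$. No margin is needed if the thresholds are randomly perturbed by a fixed relative amount. The list is computed in polynomial time when $\mu$, $\varepsilon$, the tree depth, the number of shapelets sampled per node and the ratio between thresholds are fixed. The forest may have any number of trees above a logarithmic minimum, and is accessed only through its predictions. The cost may be the Euclidean distance, dynamic time warping, or the number of changed points.

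The main tool is a polynomial-time algorithm that approximately preserves polynomially many Euclidean distances along the paths of a layered graph. We also show that the problem remains NP-hard, despite both relaxations, when shapelet lengths are adversarial.

## I. Introduction

A random shapelet forest (RSF) [2] classifies a time series by a vote of decision trees. Each node tests whether some window of the series is close to a given pattern, called a shapelet. Karlsson, Rebane, Papapetrou and Gionis [1] proposed to explain such a classifier by *tweaking*, that is, by finding the cheapest modification of the series that changes the prediction. They proved the general problem NP-hard and gave two greedy algorithms, which enforce one decision path at a time and then check whether the forest has changed its decision. They left open the use of dynamic time warping (DTW), and the trade-off between the cost of a tweak and the trust that can be placed in the new prediction.

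The difficulty is that one series must win many trees at once. A forest with $K$ tests has up to $2^K$ combinations of outcomes, and the set of series realizing a given combination is in general not convex. If the forest is opaque, the tests are not even known.

In this paper we show that the randomness of the forest removes this obstacle, up to a small loss in votes. A shapelet of uniformly random length is usually long. We prove that long shapelets, however many there are, can distinguish only polynomially many kinds of series up to a margin. We also show how to construct a representative of every kind that is at least as cheap as the series it represents.

### A. Examples

**Example I: Cost versus trust.** A tweak that turns an abnormal heartbeat into one that 51% of the trees call normal may not survive retraining. A clinician may want to know the price of 70% or 90%. One candidate list answers this question, up to the slack $\mu$, for all levels at once.

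**Example II: Timing.** Delaying a hand motion slightly can be expensive in Euclidean distance and almost free under DTW. The cheapest tweak under DTW can therefore lie far from the original series in the geometry that the forest uses. Our guarantee does not assume that the tweak is small in Euclidean norm.

### B. List of contributions and organization

Let $m$ be the length of the series and $N$ the input size, and suppose the thresholds lie within a factor $2^s$ of each other.

- **Paths.** For any layered graph and any number of given vectors, we compute in time $N^{O(\eta^{-9})}$ a list of paths that represents every path. Weights do not increase, and all Euclidean distances to the given vectors are preserved within a factor $1\pm\eta$ (Theorem 1).
- **Long shapelets.** For shapelets of length at least $m/q$, we compute $N^{O(qs/\varepsilon^4)}$ candidates that reproduce the test outcomes of every series, up to margin $\varepsilon$ and at no greater cost (Theorem 2).
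- **Random forests.** We deduce the approximation scheme, for an opaque RSF with bounded depth, boundedly many samples per node, bounded $s$, and at least logarithmically many trees. It needs vote slack, and either a threshold margin or perturbed thresholds (Theorem 3).
- **Limits.** The factor $qs$ in the exponent is necessary (Theorem 4). Tweaking remains NP-hard, even with margin and vote slack, for adversarial short shapelets and for full-length shapelets tested under DTW (Theorem 5).

Section II reviews related work and Section III defines the problem. Section IV contains the algorithms and proofs, and Section V concludes.

## II. Related Work

The framework of [1] was extended in [3]. Later methods edit a series towards a neighbor of another class [4] or use gradient search [5]; see the survey of Schlegel and Seidl [6]. We know of no earlier polynomial-time method with a cost guarantee for shapelet forests with an unbounded number of trees.

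For tree ensembles on tabular data, optimal counterfactuals are computed by integer programming [7], [8]. Artelt et al. [9] survey the hardness results and prove inapproximability for additive tree models. Carreira-Perpiñán and Hada [10] restrict the search to regions that contain data points. Their method and the nearest-neighbor baseline of [1] both search a list derived from the data, but that list can miss the optimum. Forel et al. [11] relate vote share to validity after retraining. Barceló et al. [12] give an exact algorithm for Euclidean $k$-nearest neighbors with fixed $k$. Our perturbed-threshold model follows the idea of smoothed analysis [13].

For path problems, approximate Pareto sets can be computed in polynomial time when the number of criteria is constant [14]. For many arbitrary criteria the known approximation factors grow with the instance; see [15]. Closest String and Farthest String have approximation schemes for arbitrarily many distances [16], [17], but there the solution need not follow a graph. Theorem 1 allows both a graph and arbitrarily many distances.

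Its proof uses three known ideas: trimming the lists of a dynamic program [18], dimension-free covers of linear functions [19], and Clarkson's method of adding violated constraints to a small sample [20]. Our contribution there is a recursion that combines them. It shrinks the set of constraints at each level, so that both the errors and the exponents are summable.

## III. Problem formulation

A time series is a vector $x\in\mathbb R^m$, and $\mathcal T$ is the series to be tweaked. For an interval $J$ of positions, $\langle\cdot,\cdot\rangle_J$ and $\|\cdot\|_J$ denote the inner product and Euclidean norm on the coordinates in $J$.

**Definition 1 (Subsequence distance).** A *placement* of a shapelet $S$ is a pair $(a,W)$, where $W$ is an interval of $|S|$ positions and $a$ is a copy of $S$ indexed by $W$. It *covers* $J$ if $J\subseteq W$. We set $d(S,x)=\min_{(a,W)}\|x-a\|_W$.

**Definition 2 (Tests and votes).** The test $(S,\tau)$ asks whether $d(S,x)\le\tau$. It is *$\varepsilon$-borderline* for $x$ if $|d(S,x)-\tau|\le\varepsilon\tau$. Given a forest and a target class, $v(x)$ is the fraction of trees that vote for that class. The fraction that do so with no $\varepsilon$-borderline test on the path of $x$ is $v_\varepsilon(x)$.

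**Definition 3 (Random shapelet forest).** An RSF with parameters $(R,h,r)$ consists of $R$ independent trees, grown top-down, with at most $h$ tests on any path. To split a node, the training procedure draws $r$ subsequences of training series and selects one. Each length is uniform on $\{1,\dots,m\}$, independently of all earlier choices. The selection rule, thresholds, stopping rule and leaf labels are arbitrary.

The forest is *$\sigma$-perturbed*, for $0<\sigma\le1/2$, if after training each threshold is multiplied by its own independent factor, uniform in $[1-\sigma,1+\sigma]$.

This models the setting of [1], where shapelets of all lengths are sampled. We use only that a length below $m/q$ has probability at most $1/q$.

**Definition 4 (Finite-state cost).** Consider a directed multigraph with vertex layers $V_0,\dots,V_m$ and edges from each layer to the next. Each edge $e$ has a center $z_e$ and a nondecreasing function $\varphi_e:[0,\infty)\to[0,\infty]$, which can be evaluated exactly on rationals in polynomial time. The cost of $x$ is
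$$c(x)=\min_{(e_1,\dots,e_m)}\sum_{t=1}^m\varphi_{e_t}(|x_t-z_{e_t}|),$$
where the minimum is over paths from $V_0$ to $V_m$.

A single path with centers $\mathcal T_t$ gives the squared Euclidean distance, or the number of changed points. Infinite values lock positions, and a counter in the vertices bounds the number of changed segments.

Squared DTW, the minimum sum of squared differences along a warping path, is also of this form. The vertex after step $t$ records the last position of $\mathcal T$ matched to $x_t$. An edge from $j'$ to $j$ matches $x_t$ to $\mathcal T_i,\dots,\mathcal T_j$, where $i\in\{j',j'+1\}$ and $1\le i\le j$. Its cost is $(j-i+1)(x_t-z)^2$ plus a nonnegative constant, where $z$ is the mean of those values. We take $V_0=\{0\}$ and $V_m=\{m\}$.

**Problem 1 (Cost–trust tweaking).** Given a level $\lambda$ attained by some series of finite cost, and a slack $\mu$, find $y$ such that $v(y)\ge\lambda-\mu$ and $c(y)\le c(x)$ for every $x$ with $v(x)\ge\lambda$. In the *margin version*, $v(x)$ is replaced by $v_\varepsilon(x)$.

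All inputs are rational, and $\varepsilon,\eta,\delta,\mu$ are reciprocals of integers. We are given a *threshold range* $[\theta_0,2^s\theta_0)$ with $\theta_0>0$. The input length is $N$, with parameters such as $q$, $s$ and $1/\varepsilon$ written in unary. The forest itself is not part of the input.

## IV. Tweaking with candidate lists

We first solve a problem about paths, then use it to build candidate lists, and then apply the lists to random forests. The section ends with the lower bounds.

### A. Paths with many distance constraints

Consider a layered graph in which every edge has a *value* and a *weight*. A *$J$-path* has one edge for each position in the interval $J$, and may start at any vertex of the appropriate layer. We use the same letter for a path and its vector of values.

**Theorem 1.** *Given a layered graph over an interval $I$, vectors $a_1,\dots,a_n\in\mathbb Q^I$ and $\eta\le1$, one can compute deterministically, in time $N^{O(\eta^{-9})}$, a list of $N^{O(\eta^{-2})}$ $I$-paths with the following property. For every $I$-path $x$, some listed path $y$ has the same endpoints, no greater weight, and*
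$$\big|\,\|y-a_i\|_I-\|x-a_i\|_I\big|\le\eta\,\|x-a_i\|_I\qquad\text{for all }i.\tag{1}$$

On binary strings, squared Euclidean distance is Hamming distance. Theorem 1 therefore also gives approximation schemes for binary Closest String and Farthest String restricted to the words accepted by a given nondeterministic automaton.

The proof works with inner products. Let $A$ be a finite set of vectors. A $J$-path $y$ *$\gamma$-imitates* a $J$-path $x$ on $A$ if it has the same endpoints, no greater weight, and
$$\big|\|y\|_J-\|x\|_J\big|\le\gamma\|x\|_J,\qquad |\langle y-x,u\rangle_J|\le\gamma\|x\|_J\|u\|_J\quad(u\in A).$$
We use two properties.

- **(P1)** If $\gamma$-imitation holds on each of several consecutive intervals, with $\gamma\le1$, it holds for the concatenation. This follows by summing squares and by Cauchy–Schwarz.
- **(P2)** If $y$ $\gamma$-imitates $x$ with $\gamma\le1$, and $z$ $\gamma'$-imitates $y$, then $z$ $(\gamma+2\gamma')$-imitates $x$. This holds because $\|y\|_J\le2\|x\|_J$.

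The first lemma is the standard perceptron argument (compare [19]).

**Lemma 1 (Net).** *If $|A|=n$, one can list a set $C(J,A,\delta)$ of at most $(2n+1)^{2/\delta^2}$ vectors, including $0$, with the following property. Whenever $\|z\|_J\le1$, some $g$ in the set satisfies $|\langle z-g,u\rangle_J|\le\delta\|u\|_J$ for all $u\in A$.*

*Proof.* Discard the vectors that vanish on $J$, and rescale the others by powers of two so that $1/2<\|u\|_J\le1$. Start from $g=0$. While some $u$ violates the condition, add $\pm\delta u$ to $g$, with the sign of $\langle z-g,u\rangle_J$. Each step decreases $\|z-g\|_J^2$ by more than $2\delta^2\|u\|_J-\delta^2\|u\|_J^2\ge\delta^2/2$. It therefore suffices to list all sums of at most $2/\delta^2$ vectors $\pm\delta u$. ∎

The procedure $\mathrm{Trim}(P,A,\delta)$ scans a list $P$ of $J$-paths by increasing weight. It keeps a path unless a path already kept $\delta$-imitates it on $A$.

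**Lemma 2 (Trimming).** *If $|A|=n$, the number of paths kept is at most*
$$N^{O(1)}\delta^{-1}\min\{(2n+1)^{32/\delta^2},\,(4/\delta)^n\}.$$

*Proof.* Classify paths by their endpoints, and by their norm up to a factor $1+\delta/2$, with a separate class for norm zero. Nonzero norms lie between $2^{-\mathrm{poly}(N)}$ and $2^{\mathrm{poly}(N)}$, so there are $N^{O(1)}/\delta$ classes.

Refine the classes of nonzero paths so that, for each $u\in A$ not vanishing on $J$, the quantity $\langle x,u\rangle_J/(\|x\|_J\|u\|_J)$ varies by at most $\delta/2$ within a class. Lemma 1 with $\delta/4$ achieves this with the first factor in the minimum. A grid on $[-1,1]^n$ achieves it with the second. Within a class, the path scanned earlier $\delta$-imitates the later one, so at most one is kept. ∎

Given lists $P_1,\dots,P_B$ on consecutive intervals, $\mathrm{Join}(P_1,\dots,P_B;A,\delta)$ proceeds from left to right. At each step it appends all compatible members of the next list, and trims with parameter $\delta/(2B)$. By (P1) and (P2), each step adds at most $\delta/B$ to the error. Hence every concatenation of members of the lists is $\delta$-imitated on $A$ by a member of the result.

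Join is efficient when either $B$ or $|A|$ is small. The next lemma splits an interval into few blocks, each of which needs to control only about $\sqrt{|A|}$ vectors. A *plan* for $(J,A)$ is a sequence $(J_1,A_1),\dots,(J_B,A_B)$, where the consecutive intervals $J_b$ partition $J$ and $A_b\subseteq A$.

**Lemma 3 (Reduction).** *Let $|A|=n\ge1$ and $\gamma,\delta\le1$. One can list $(2n/\delta)^{O(\delta^{-4})}$ plans, in time polynomial in this bound and $N$, each with*
$$B\le3/\delta^2,\qquad |A_b|\le\delta^{-2}\sqrt n\,\big(2\ln(2n+1)+3\big),\tag{2}$$
*such that the following holds for every $J$-path $x$. Suppose that, for each pair $(J',A')$ in a listed plan, we are given a $J'$-path that $\gamma$-imitates $x|_{J'}$ on $A'$, and equals $x|_{J'}$ if $|J'|=1$. Then, for some listed plan, the concatenation of the given paths $(\gamma+9\delta)$-imitates $x$ on $A$.*

*Proof.* We use a splitting fact. A sequence of items with nonnegative masses totalling at most $M\beta$ can be cut into at most $2M+1$ consecutive groups, each of which is a single item or has mass at most $\beta$. To do so, alternately take a longest, possibly empty, run of mass at most $\beta$ and then one more item. Each completed pair has mass above $\beta$.

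*Atoms.* Give position $t$ the mass $\sum_u u_t^2/\|u\|_J^2$, summed over the $u\in A$ that do not vanish on $J$. The total is at most $n$. Split $J$ with $\beta=\delta^2$ into at most $2n/\delta^2+1$ *atoms*. An atom $Z$ with more than one position satisfies $\|u\|_Z\le\delta\|u\|_J$ for all $u\in A$. A *block* is a union of consecutive atoms.

*Bad sets.* The *bad sets* of a block $J'$ are
$$D(g)=\{u\in A:\ |\langle g,u\rangle_{J'}|>(\gamma/3+\delta)\|u\|_{J'}\},\qquad g\in C(J',A,\delta).$$
Call a bad set *small* if it has at most $\sqrt n$ elements, and *large* otherwise. In any nonempty family of large sets, some element of $A$ belongs to more than a $1/\sqrt n$ fraction. The greedy algorithm therefore finds a set $H(J')\subseteq A$ that meets every large bad set and satisfies
$$|H(J')|\le2\delta^{-2}\sqrt n\ln(2n+1)+1.$$

*Plans.* Choose a partition of $J$ into $B\le3/\delta^2$ blocks, and a small bad set $D_b$ of each block $J_b$. Put
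$$A_b=H(J_b)\cup D_1\cup\dots\cup D_{b-1}.$$
List all plans obtained in this way. They satisfy (2), and there are at most $\big((2n/\delta^2+1)(2n+1)^{2/\delta^2}\big)^{3/\delta^2}$ of them. Since $D(0)$ is empty, any initial choice of small bad sets extends to a plan.

*Choosing the blocks.* Fix $x$. Give each atom $Z$ the mass $\|x\|_Z^2$, and split the sequence of atoms with $\beta=\delta^2\|x\|_J^2$. This gives at most $3/\delta^2$ blocks, each of which has mass at most $\beta$ or is a single atom. Thus every block with more than one position satisfies
$$\|x\|_{J_b}\|u\|_{J_b}\le\delta\|x\|_J\|u\|_J\qquad(u\in A).\tag{3}$$

*Choosing the bad sets.* Suppose $D_1,\dots,D_{b-1}$ have been chosen. They determine $A_b$, and hence a given path $y_b$ that imitates $x_b=x|_{J_b}$ on $A_b$. If $y_b$ and $x_b$ have the same values, set $D_b=\emptyset$.

Otherwise $x_b\ne0$, and $z=(y_b-x_b)/(3\|x_b\|)$ has norm at most one. Take its net point $g\in C(J_b,A,\delta)$ and set $D_b=D(g)$. Every $u\in A_b$ satisfies $|\langle z,u\rangle_{J_b}|\le(\gamma/3)\|u\|_{J_b}$, so $u\notin D_b$. Consequently $D_b$ misses $H(J_b)$, which shows that it is small. It also misses all the earlier sets $D_1,\dots,D_{b-1}$.

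*The error.* Let $y=y_1\cdots y_B$ and $u\in A$. If $u\notin D_b$, the definitions of $g$ and $D_b$ give
$$|\langle y-x,u\rangle_{J_b}|\le(\gamma+6\delta)\|x\|_{J_b}\|u\|_{J_b}.$$
The sets $D_b$ are disjoint, so $u$ belongs to at most one. That block has more than one position, and by (3) it contributes at most $3\|x\|_{J_b}\|u\|_{J_b}\le3\delta\|x\|_J\|u\|_J$. Summing with Cauchy–Schwarz gives the bound $(\gamma+9\delta)\|x\|_J\|u\|_J$. The conditions on norms, weights and endpoints follow from (P1) with the empty set of vectors. ∎

*Proof of Theorem 1.* We may assume $n\ge1$. Put $\delta=\eta/400$ and $\nu_0=C_0\delta^{-9}$, where $C_0$ is a large absolute constant. Let $\nu_i=\nu_0^{(4/3)^i}$, and let $L\ge0$ be least with $\nu_L\ge n$. Then $\nu_L=N^{O(1)}$. For $1\le i\le L$ define
$$\delta_i=\frac{\delta}{\min(i,\,L+1-i)^2},\qquad\gamma_0=\delta,\qquad\gamma_i=\gamma_{i-1}+11\delta_i.$$
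Since $\sum_i\delta_i\le4\delta$, we have $\gamma_L\le45\delta$.

> **Algorithm 1:** $\mathrm{Cover}(J,A,i)$, for $|A|\le\nu_i$.
> 1. If $|J|=1$, return all edges at that position.
> 2. If $|A|\le\nu_0$, apply Join, with $A$ and $\delta$, to the edge lists of the positions of $J$. Return the result.
> 3. Otherwise, list the plans of Lemma 3 with parameters $\gamma_{i-1}$ and $\delta_i$. For each plan, apply Join, with $A$ and $\delta_i$, to the lists $\mathrm{Cover}(J_b,A_b,i-1)$. Return the union of the results.

*The recursive calls are valid.* We have $\delta_i^{-2}\le i^4\delta^{-2}$, $i\le\ln\nu_i$ and $\delta^{-2}\le\nu_i^{2/9}$. For large $C_0$, inequality (2) gives
$$|A_b|\le5\,\nu_i^{1/2+2/9}\ln^5\nu_i\le\nu_i^{3/4}=\nu_{i-1}.$$

*Accuracy.* We claim that every $J$-path is $\gamma_i$-imitated on $A$ by a member of $\mathrm{Cover}(J,A,i)$. This is clear in steps 1 and 2. In step 3, induction and Lemma 3 give a concatenation with error $\gamma_{i-1}+9\delta_i$. By (P2), Join adds at most $2\delta_i$.

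*Running time.* Writing $j=L+1-i$, we obtain
$$\sum_{i=1}^L\delta_i^{-6}\ln\nu_i\le\delta^{-6}\ln\nu_L\sum_{j\ge1}j^{12}(3/4)^{j-1}=O(\delta^{-6}\log N).\tag{4}$$
Since $1/\delta_i\le\nu_i$, a call at level $i$ makes $\nu_i^{O(\delta_i^{-4})}$ recursive calls. By (4), the product of these numbers over all levels is $N^{O(\delta^{-6})}$.

In step 3 the trimming parameter is at least $\delta_i^3/6$. By the first bound of Lemma 2 and by (4), trimmed lists have size $N^{O(\delta^{-6})}$. In step 2 the second bound gives size $N^{O(\nu_0)}=N^{O(\delta^{-9})}$. The total time is $N^{O(\eta^{-9})}$.

*From inner products to distances.* For each $j\le n$, translate all values so that $a_j$ becomes the origin. Run $\mathrm{Cover}(I,A,L)$ with $A=\{a_i-a_j: i\le n\}$, and trim once more with parameter $\delta$. The resulting list has size $N^{O(\delta^{-2})}$ and error at most $\gamma=47\delta$. Output the union of these $n$ lists.

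Given $x$, let $a_j$ be the input vector nearest to $x$, and let $y$ imitate $x$ in the $j$-th list. Fix $i$ and put $\rho=\|x-a_i\|$. Then $\|x-a_j\|\le\rho$ and $\|a_i-a_j\|\le2\rho$. In the identity
$$\|y-a_i\|^2-\rho^2=\big(\|y-a_j\|^2-\|x-a_j\|^2\big)-2\langle y-x,\,a_i-a_j\rangle,$$
the two terms on the right are at most $3\gamma\rho^2$ and $4\gamma\rho^2$ in absolute value. Since $7\gamma\le\eta$, inequality (1) follows. ∎

### B. Candidate lists for long shapelets

Fix a pool $\mathcal S$ of shapelets and a finite-state cost $c$.

**Definition 5 (Proxy).** A series $y$ is an *$\varepsilon$-proxy* of $x$ if $c(y)\le c(x)$ and the following holds for every $S\in\mathcal S$ and every $\tau$ in the threshold range. If the test $(S,\tau)$ has different outcomes on $x$ and $y$, then it is $\varepsilon$-borderline for both.

**Theorem 2.** *Suppose every shapelet in $\mathcal S$ has length at least $m/q$, and let $\varepsilon\le1/2$. One can compute deterministically, in time $N^{O(qs\varepsilon^{-4}+\varepsilon^{-9})}$, a list $\mathcal L$ of $N^{O(qs\varepsilon^{-4})}$ series that contains an $\varepsilon$-proxy of every $x\in\mathbb R^m$ of finite cost.*

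This already applies to any opaque classifier that is a function of such tests, whatever their number. Suppose $x$ receives the target class regardless of the outcomes of its borderline tests. Then its proxy receives that class too, so the cheapest successful candidate costs at most $c(x)$.

For the proof, put $\eta=\varepsilon/11$ and $\Theta=\{2^j\theta_0:0\le j<s\}$. For $\theta\in\Theta$, write $[u]_\theta=\min(u,3\theta)$.

Let $\Sigma$ consist of all edge centers and all numbers $\alpha+j\eta\theta/m$, where $\alpha$ is an entry of a shapelet in $\mathcal S$, $\theta\in\Theta$, and $j$ is an integer with $|j|\le3m/\eta$. Replace each edge $e$ of the cost graph by one edge for each $\zeta\in\Sigma$, with value $\zeta$ and weight $\varphi_e(|\zeta-z_e|)$. Omit edges of infinite weight. The resulting graph $G$ has size $N^{O(1)}$. The cost of the series spelled by a full path is at most the weight of that path.

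**Lemma 4 (Rounding).** *For every $x$ of finite cost, $G$ has a full path $\tilde x$ of weight at most $c(x)$ such that, for all placements $(a,W)$ and all $\theta\in\Theta$,*
$$\big|[\|\tilde x-a\|_W]_\theta-[\|x-a\|_W]_\theta\big|\le\eta\theta.$$

*Proof.* Take a path $(e_t)$ attaining $c(x)$. Slide each $x_t$ towards $z_{e_t}$ until it first lies in $\Sigma$. This does not increase the weight.

The set $\Sigma$ contains a grid of mesh $\eta\theta/m$ on $[a_t-3\theta,a_t+3\theta]$, including both endpoints, and the slide passes over no grid point. Hence $[|x_t-a_t|]_\theta$ changes by at most $\eta\theta/m$. The value $[\|x-a\|_W]_\theta$ is unchanged if each coordinate difference is truncated first. The triangle inequality now gives the claim. ∎

Call $y$ *faithful* to $x$ on an interval $J$ if $\|y-a\|_J$ is within a factor $1\pm\eta$ of $\|x-a\|_J$ for every placement that covers $J$. Squared distances add, so faithfulness on consecutive intervals implies faithfulness on their union.

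**Lemma 5 (Few pieces suffice).** *For every $x$ there is a partition of the positions into $O(qs/\eta^2)$ intervals with the following property. If $y$ is faithful to $x$ on each part, then for all placements $(a,W)$ and all $\theta\in\Theta$,*
$$\big|[\|y-a\|_W]_\theta-[\|x-a\|_W]_\theta\big|\le10\eta\theta.$$

*Proof.* Call the positions that are multiples of $\lceil m/q\rceil$ *anchors*. There are at most $q$ anchors, and every window $W$ contains one. Call $J$ *$\theta$-light* if some placement $(a',W')$ covering $J$ has $\|x-a'\|_J\le\eta\theta$.

For each anchor $p$ and each $\theta\in\Theta$, scan to the right from $p$. Repeatedly mark the longest $\theta$-light interval starting at the current position, which may be empty, and then the single position after it. Stop after $k=16/\eta^2$ such pairs, or at the end of the series. Perform the mirror scan to the left from $p-1$.

Cut at both ends of every marked interval. This gives $O(qs/\eta^2)$ parts. If $y$ is faithful on each part, it is faithful on every marked interval.

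Fix $(a,W)$ and $\theta$, and consider the two scans from an anchor in $W$.

*Case 1: $W$ contains $k$ complete pairs of one scan.* By maximality, the union of a pair is not light. Since $(a,W)$ covers that union, the pair contributes more than $\eta^2\theta^2$ to $\|x-a\|_W^2$. On the union of the $k$ pairs, $x$ is therefore at distance more than $4\theta$ from $a$, and $y$ is at distance at least $4(1-\eta)\theta\ge3\theta$. Both truncated distances equal $3\theta$.

*Case 2: otherwise.* The marked intervals of the two scans then cover $W$. At most two of them meet $W$ without lying inside it, and these are light. On a light marked interval $J$ with witness $a'$,
$$\|y-x\|_J\le\|y-a'\|_J+\|x-a'\|_J\le3\eta\theta.$$
Using faithfulness on the rest of $W$, we get
$$\big|\|y-a\|_W-\|x-a\|_W\big|\le\eta\|x-a\|_W+6\eta\theta.$$
If $\|x-a\|_W\le4\theta$, this is at most $10\eta\theta$. If not, then $\|y-a\|_W\ge4\theta-10\eta\theta\ge3\theta$, and again both truncated distances equal $3\theta$. ∎

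> **Algorithm 2:** Candidate list.
> 1. For each interval $J$, apply Theorem 1 to the part of $G$ over $J$ and the placements covering $J$. Call the resulting list $P_J$.
> 2. For each partition into at most as many intervals as in Lemma 5, form all full paths that concatenate one member of $P_J$ for each part $J$.
> 3. Return the list $\mathcal L$ of the series they spell.

*Proof of Theorem 2.* There are at most $m^2$ lists $P_J$, each of size $N^{O(\eta^{-2})}$, and a candidate has $O(qs/\eta^2)$ parts. The size and time bounds follow.

Given $x$, round it to $\tilde x$ by Lemma 4, and take the partition of Lemma 5 for $\tilde x$. On each part $J$, replace $\tilde x$ by its representative in $P_J$. Endpoints are preserved and weights do not increase, so we obtain $y\in\mathcal L$ with $c(y)\le c(x)$. Combining the two lemmas and minimizing over placements gives
$$\big|[d(S,y)]_\theta-[d(S,x)]_\theta\big|\le\varepsilon\theta\qquad(S\in\mathcal S,\ \theta\in\Theta).$$

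Suppose $(S,\tau)$ has different outcomes on $x$ and $y$. Choose $\theta\in\Theta$ with $\theta\le\tau<2\theta$. The smaller distance is at most $\tau$. The truncation of the larger is then at most $\tau+\varepsilon\theta<3\theta$, so neither distance is truncated. They differ by at most $\varepsilon\tau$ and $\tau$ lies between them. Hence the test is borderline for both. ∎

### C. Random shapelet forests

**Theorem 3.** *Fix a training set, a series $\mathcal T$ with a finite-state cost $c$, and $\mu,\varepsilon\le1/2$. Put $q=\lceil12hr/\mu\rceil$. Let $\mathcal L$ be the list of Theorem 2 for the pool of all training subsequences of length at least $m/q$.*

*Draw an RSF with parameters $(R,h,r)$ whose thresholds for these subsequences, after any perturbation, lie in $[\theta_0,2^s\theta_0)$. With probability at least $1-|\mathcal L|\,2^{-\mu R}$, every $x\in\mathbb R^m$ of finite cost has a candidate $y\in\mathcal L$ with $c(y)\le c(x)$ such that:*

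*(a) $v(y)\ge v_\varepsilon(x)-\mu$;*

*(b) if the forest is $\sigma$-perturbed and $\varepsilon\le\mu\sigma/(18h)$, then $x$ and $y$ reach the same leaf in at least $(1-\mu)R$ trees, and hence $v(y)\ge v(x)-\mu$.*

*Proof.* The list does not depend on the forest. Fix $y\in\mathcal L$. Call a tree *bad for $y$* if the path of $y$ contains a shapelet shorter than $m/q$. Under the hypotheses of (b), also call it bad if that path contains a test on a pool shapelet that is $\varepsilon$-borderline for $y$.

Whether $y$ reaches a node depends only on the tests at its ancestors. Given those tests, one of the node's $r$ samples is short with probability at most $r/q$. Summing over the $h$ levels, $y$ meets a short shapelet with probability at most $hr/q\le\mu/12$.

In case (b), write the threshold of a pool shapelet as $\xi\tau_0$, where $\xi\le3/2$ is the perturbation factor. The test can be borderline for $y$ only if $|\xi-d(S,y)/\tau_0|\le3\varepsilon/2$. Given the trained tree and the factors at the ancestors, this has probability at most $3\varepsilon/(2\sigma)$. Summing over the levels adds at most $\mu/12$.

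The number $X$ of trees that are bad for $y$ is thus a sum of independent indicators with mean at most $\mu R/6$. We use the Chernoff bound $\Pr[X\ge t]\le2^{-t}$ for $t\ge6\,\mathbb E X$ [21, Theorem 4.4], and a union bound over $\mathcal L$. With the stated probability, every candidate has fewer than $\mu R$ bad trees.

Now let $x$ be any series of finite cost, possibly chosen after seeing the forest, and let $y\in\mathcal L$ be its proxy. Consider a tree that is not bad for $y$. If $x$ and $y$ reach different leaves, the test at which they part lies on both paths and uses a pool shapelet. By Definition 5, it is borderline for both series. Such a tree is not counted in $v_\varepsilon(x)$, which proves (a). In case (b) it would be bad for $y$, a contradiction. ∎

**The tweaking algorithm.** Sort $\mathcal L$ by cost and query the forest in that order, as in the prediction ordering of [1]. For any level $\lambda$, the first candidate with vote share at least $\lambda-\mu$ solves the margin version of Problem 1. In case (b) it solves Problem 1 itself.

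If the forest reveals only labels, return the first candidate with the target label. It costs no more than any $x$ with $v_\varepsilon(x)>1/2+\mu$, or with $v(x)>1/2+\mu$ in case (b).

The number of queries is $N^{O(hrs/(\mu\varepsilon^4))}$, independently of $R$. The failure probability is at most $2^{-\mu R/2}$ once
$$R\ge\frac2\mu\log_2|\mathcal L|,$$
and the right-hand side is $O\big(hrs\,\mu^{-2}\varepsilon^{-4}\log N\big)$. For fixed parameters the running time is polynomial. It is quasi-polynomial if $h$, $s$ and $1/\varepsilon$ are allowed to grow as $O(\log N)$.

**Few trees.** Part (a) holds for every $R\ge1$, with probability at least $1-\beta$, if we instead take $q=\lceil2^hr/(\mu\beta)\rceil$. A tree then contains any short shapelet with probability at most $\mu\beta$. By Markov's inequality, at most $\mu R$ trees do so, except with probability $\beta$.

### D. Lower bounds and NP-hardness

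We first show that the exponent in Theorem 2 has the right dependence on $q$ and $s$.

**Theorem 4.** *For all positive integers $q'$, $k$ and $n\ge\max(2,q'k)$, there is an instance of Theorem 2 with squared Euclidean cost, $q=2q'$, $s=4k$, $\varepsilon=1/2$ and $N=n^{O(1)}$ in which every list containing a proxy of each series has at least $n^{qs/8}$ members.*

*Proof.* Use $q'$ blocks, each consisting of $kn$ unused positions followed by $k$ slots of $n$ positions. Let $\mathcal T_t=10^{k+1}t$. For each choice $f$ of one position in every slot, obtain $x^f$ from $\mathcal T$ by adding $10^j$ at the chosen position of the $j$-th slot of each block.

For each block, each slot $j$ and each position $i$ in that slot, define a shapelet as follows. Copy $\mathcal T$ from the start of the block to the end of slot $j$, and add $10^j$ at position $i$. Its length is at least $kn=m/q$. Use the threshold $10^j/2$, which lies in $[5,5\cdot2^{4k})$.

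On its own window, the distance from this shapelet to $x^f$ is less than $10^j/9$ if $f$ chooses $i$, and at least $10^j$ otherwise. On any other window the slope of $\mathcal T$ makes the distance at least $8\cdot10^k$.

Thus none of these tests is borderline for $x^f$, and their outcomes determine $f$. The $n^{q'k}$ series $x^f$ need distinct proxies. ∎

Finally, margin and vote slack do not make tweaking easy by themselves.

**Theorem 5.** *For forests of depth three in which every threshold equals $3$, it is NP-hard to distinguish between "some $x$ has $v_{1/2}(x)\ge0.6$" and "every $x$ has $v(x)\le0.4$". This holds*

*(a) for Euclidean tests with shapelets of length one, and*

*(b) for shapelets of length $m$, if the tests use DTW in place of the Euclidean distance.*

*Proof.* Håstad [22] proved that, for systems of linear equations modulo 2 with three variables each, it is NP-hard to distinguish systems in which 90% of the equations can be satisfied from those in which at most 60% can.

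Given such a system on $n$ variables, we represent variable $i$ by a test $(S_i,3)$. For each equation, add two trees that vote for the target class exactly when the three test outcomes satisfy it, and one tree that always votes against. Every series induces an assignment, so in the negative case $v(x)\le\frac23\cdot0.6=0.4$. For the positive case it suffices to realize every assignment with no borderline test, since $\frac23\cdot0.9=0.6$.

(a) Let $m=n$ and $S_i=(10i)$. Put $x_i=10i$ if variable $i$ is true, and $x_i=10i+5$ otherwise. Then $d(S_i,x)$ is $0$ or $5$, respectively.

(b) Let $m=26n$. Obtain $S_i$ from $(1,2,\dots,2n)$ by deleting $2i-1$ and repeating the last entry until the length is $m$. Let the $i$-th block of $x$ consist of $w_i$ copies of $2i-1$ followed by $26-w_i$ copies of $2i$. Here $w_i=1$ if variable $i$ is true, and $w_i=25$ otherwise.

Each entry $2i-1$ of $x$ differs by at least one from every entry of $S_i$, so the squared DTW distance is at least $w_i$. Equality is attained by matching these entries to the first entry $2i$ of $S_i$, and all other entries to equal values. The distance is therefore $1$ or $5$, respectively. ∎

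Both reductions remain valid for $\sigma$-perturbed thresholds. Part (a) shows that some assumption on the lengths is needed in Theorem 3. Part (b) shows that, for long shapelets, DTW can serve as the cost but cannot replace the Euclidean distance inside the tests, unless P = NP.

## V. Conclusions

We have shown that a whole random shapelet forest can be tweaked in polynomial time through its predictions alone, with a small loss in vote share and none in cost. The result requires bounded depth, boundedly many samples per node and a bounded threshold ratio. It also requires either a threshold margin, or perturbed thresholds together with at least logarithmically many trees. Under these conditions it covers DTW costs and the full trade-off between cost and vote share, which addresses both directions left open in [1].

The exponents are large, so this is a result about complexity, and we make no claim about practical speed. It remains open whether the depth and the threshold ratio must appear in the exponent for random forests, and whether the construction extends to z-normalized distances.
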